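\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Direct and inverse estimates for the local limit]{Direct and inverse estimates for the local limit of the nonlocal $p$-Laplacian with a rough coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mu\~noz proved that the nonlocal $p$-Laplacian with conductivity $(h(x)+h(x'))/2$, and the associated problems of control in the source, converge to their local versions as the horizon $\delta$ tends to zero. We study how fast this can happen, for zero boundary data and rescaled, radially nonincreasing interaction kernels. Let $h$ be H\"older continuous with any exponent and Lipschitz near the boundary. For all $1<p<\infty$ and $0<\alpha<1/2$, the minimal energies converge at the rate $\delta^{2\alpha}$ for every bounded source if and only if $h\in B^\alpha_{2,\infty}$. For $p=2$ and the same coefficients, the worst $L^1$ error of the states over sources bounded by one is comparable to the squared $L^2$ modulus of continuity of $h$. For $p=2$ we also prove a lower bound for every measurable coefficient, and we deduce that optimal pairs can converge arbitrarily slowly.
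\end{abstract}
\maketitle

\section{Introduction}

Nonlocal models of diffusion replace derivatives by difference quotients over distances smaller than a horizon $\delta$. When such a model stands in for a classical one, it matters how far apart the two are. Mu\~noz \cite{M} studied optimal control in the source for the nonlocal $p$-Laplacian with a measurable diffusion coefficient. He proved that minimal energies and states converge as $\delta\to0$ \cite[Theorem 4]{M}, and that optimal pairs converge along subsequences \cite[Theorems 5 and 6]{M}. These theorems give no rate.

This article asks which rates could be added to them. We show that oscillations of the coefficient on the scale of the horizon make the nonlocal medium stiffer than the local one. The effect has a sign, so a rate of convergence forces regularity of the coefficient. We first fix the setting.

\subsection{Hypotheses}

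Let $1<p<\infty$, $p'=p/(p-1)$, and let $\Omega\subset\R^N$, $N\ge1$, be a bounded smooth domain. Functions on $\Omega$ are extended by zero. The class $\mathcal H$ consists of the measurable $h$ with $0<h_{\min}\le h\le h_{\max}$ in $\Omega$ and, as in \cite{M}, $h=0$ outside. The kernels are $k_\delta(r)=\delta^{-N}k(r/\delta)$, where $k\ge0$ vanishes for $r>1$ and
\begin{equation}\label{ker}
r^{-p}k(r)\text{ is nonincreasing},\qquad \int_{\R^N}k(|z|)\frac{|z_1|^p}{|z|^p}\,dz=1 .
\end{equation}
This includes the truncated fractional kernels $k(r)=c\,r^{(1-s)p-N}$, $0<s<1$, which satisfy the lower bound required in \cite{M}. The energies are
\begin{align*}
B_h(w,w)&=\iint\frac{h(x)+h(x')}2\,k_\delta(|x'-x|)\frac{|w(x')-w(x)|^p}{|x'-x|^p}\,dx'dx,\\
b_h(w,w)&=\int_\Omega h|\nabla w|^p\,dx .
\end{align*}
By symmetry, the mean of $h(x)$ and $h(x')$ may be replaced by $h(x)$.

We write $\Delta_zf=f(\cdot+z)-f$ and measure regularity by
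\[
\omega(f,\delta)=\sup_{|z|\le\delta}\|\Delta_zf\|_{L^2(\R^N)} .
\]
For $0<\alpha<1$, a function $f\in L^2(\R^N)$ belongs to $B^\alpha_{2,\infty}$ when $\omega(f,\delta)=O(\delta^\alpha)$. Estimates are asserted for all sufficiently small $\delta$, with positive constants $c,C$ independent of $\delta$.

\subsection{Formulation of the problems}

\subsubsection{The state equations}
For $g\in L^{p'}(\Omega)$ set
\begin{align*}
m_\delta(g)&=\min_{w\in L^p(\Omega)}\Big\{\frac1pB_h(w,w)-\int gw\Big\},\\
m(g)&=\min_{w\in W^{1,p}_0(\Omega)}\Big\{\frac1pb_h(w,w)-\int gw\Big\}.
\end{align*}
The unique minimizers are the states $S_\delta g$ and $Sg$. Testing each equation with its solution gives
\begin{equation}\label{comp}
m_\delta(g)-m(g)=\frac1{p'}\int g\,(Sg-S_\delta g).
\end{equation}
For bounded $g$, a lower bound on $|m_\delta(g)-m(g)|$ is therefore a lower bound on the error of the states in $L^1$.

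\subsubsection{Optimal control in the source}
Let $\beta>0$, $\gamma\ge0$, and let $G(x,u)$ be positive, measurable and uniformly Lipschitz in $u$. Problem $(\mathcal P^\delta)$ is to minimize
\[
\int_\Omega\big(G(x,u)+\beta|g|^{p'}\big)dx+\gamma B_h(u,u)
\]
over the pairs with $g\in L^{p'}(\Omega)$ and $u=S_\delta g$. Problem $(\mathcal P^{loc})$ has $b_h$ and $S$ in place of $B_h$ and $S_\delta$. These are the problems of \cite{M} with $u_0=0$ and $h_0=h$.

The qualitative theory of these limits rests on \cite{BBM,P}, and on \cite{M2} for measurable coefficients. Its variational methods do not produce rates, as Cueto and Siktar point out for related control problems \cite{CS}. Rates are known for constant $h$ and $p=2$. Han, Scott and Tian \cite{HST} obtain $O(\delta)$ in $L^2$ for $H^2$ solutions, and $O(\delta^2)$ with more regularity and compatible exterior data. Bungert and del Teso \cite{BT} treat the fractional limit $s\to1$.

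The closest inverse result that we know is due to Chambolle, Novaga and Pagliari \cite{CNP}: if the unweighted energy of a fixed function converges at the rate $\delta^2$, then the function is in $H^2$. Their integrands are smooth and strongly convex, which excludes $p\ne2$. Here we compare the minima of two different problems, and the conclusion concerns the coefficient. Our questions have classical counterparts for finite elements \cite{BKP,BO}.

Two ideas come from earlier work. Smoothing the nonlocal state with a mollifier built from the kernel is used in \cite{BT}. Bounding nonlocal energies by means of two-point fluxes is the dual method of \cite{EB,SE}. For $p\neq2$ our mollifier depends on the direction of the gradient. The main new step, Lemma \ref{flux}, constructs for this mollifier a two-point flux that is strictly cheaper than the local one.

\subsection{Results and organization}

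Section \ref{S2} decomposes the difference of the energies. In Section \ref{S3} we prove $|m_\delta(g)-m(g)|\le C\omega(h,\delta)^2$ for bounded $g$ and H\"older continuous $h$ (Theorem \ref{direct}). The main result is the converse, Theorem \ref{inverse} in Section \ref{S4}. For every $p$ and $\alpha<1/2$, the rate $\delta^{2\alpha}$ for all bounded sources forces $h$ to be locally in $B^\alpha_{2,\infty}$ wherever it is H\"older continuous, however small the H\"older exponent.

For $p=2$ we obtain bounds at each small horizon. Theorem \ref{meas} is a lower bound for every $h\in\mathcal H$, after a modification on a set of small measure. Theorem \ref{exact} gives the exact order of the error of the states when $h$ is H\"older continuous and Lipschitz near $\partial\Omega$. Section \ref{S5} transfers these lower bounds to optimal pairs, again for $p=2$. For $p\neq2$ our results concern the state equation only, and the upper bound concerns energies only.

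\section{Preliminary results and a decomposition of the energy}\label{S2}

\subsection{Preliminaries}

Let $\Sigma_t=\{x\in\R^N:\dist(x,\partial\Omega)<t\}$. We use the following facts.

\begin{enumerate}
\item We have $\omega(f,L\delta)\le(L+1)\omega(f,\delta)$ and, by Plancherel's theorem,
\begin{equation}\label{four}
\omega(f,\delta)^2\le C\int\min\{1,\delta^2|\xi|^2\}|\hat f(\xi)|^2d\xi .
\end{equation}
Since $h$ jumps across $\partial\Omega$, we always have $\omega(h,\delta)^2\ge c\delta$.

\item For scalars or vectors put $\Phi(a)=|a|^p/p$, $\phi(a)=|a|^{p-2}a$, $V(a)=|a|^{p/2-1}a$ and
\[
R(a,b)=\Phi(a)-\Phi(b)-\phi(b)\cdot(a-b).
\]
The following equivalences are standard (see \cite{DE}):
\begin{equation}\label{alg}
\begin{split}
R(a,b)&\asymp(\phi(a)-\phi(b))\cdot(a-b)\asymp|\phi(a)-\phi(b)||a-b|\\
&\asymp(|a|+|b|)^{p-2}|a-b|^2\asymp|V(a)-V(b)|^2 .
\end{split}
\end{equation}

\item If $h$ is H\"older continuous on $\overline\Omega$ and $g$ is bounded, then $Sg\in C^{1,\mu}(\overline\Omega)$. The exponent $\mu>0$ and the norm are controlled by $N,p,\Omega,h_{\min},\|g\|_\infty$ and the H\"older exponent and norm of $h$. This is \cite[Theorem 1]{L} combined with the usual $L^\infty$ estimate.

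\item Let $\BB$ be the unit ball and let $d\nu=c_*dz$ on $\BB$, with $\int|z_1|^pd\nu=1$. Put $Dw(x,z)=\delta^{-1}\Delta_{\delta z}w(x)$ and
\[
\mathcal I_\delta(w)=\int_\Omega h\int\Phi(Dw)\,d\nu\,dx-\int gw,\qquad i_\delta=\min_{L^p(\Omega)}\mathcal I_\delta .
\]
The substitution $(x,z)\mapsto(x+\delta z,-z)$ gives
\begin{equation}\label{out}
\int_{\R^N\setminus\Omega}\int\Phi(Dw)\,d\nu\,dx\le\int_{\Omega\cap\Sigma_\delta}\int\Phi(Dw)\,d\nu\,dx .
\end{equation}
For $|z|>1/2$, telescoping $O(1/\delta)$ differences gives $\|w\|_p\le C\|Dw(\cdot,z)\|_p$. Hence Poincar\'e's inequality holds uniformly in $\delta$, and the minimizer of $\mathcal I_\delta$ satisfies $\iint|Dw|^p\le C$.

By \eqref{ker} there is a probability measure $\varpi$ on $(0,1]$ such that $r^{-p}k(r)=\int c_*t^{-N-p}1_{\{r<t\}}d\varpi(t)$ a.e. The functional defining $m_\delta$ is thus $\int\mathcal I_{t\delta}\,d\varpi(t)$. It inherits the Poincar\'e inequality, and
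\begin{equation}\label{mix}
m_\delta(g)\ge\int i_{t\delta}\,d\varpi(t),\qquad \int\omega(f,t\delta)^2d\varpi(t)\asymp\omega(f,\delta)^2 .
\end{equation}
It will therefore suffice to prove our lower bounds for $i_\delta$.
\end{enumerate}

\subsection{A mollifier for each direction}

Given a unit vector $e$, write $z_1=z\cdot e$, $z'=z-z_1e$ and $a=(1-|z'|^2)^{1/2}$, so that $\BB=\{|z'|<1,\ |z_1|<a\}$. Differentiating the identity $\int\Phi(\xi\cdot z)d\nu=\Phi(\xi)$ gives
\begin{equation}\label{mom}
\int R(q\cdot z,\xi\cdot z)\,d\nu=R(q,\xi),\qquad (p-1)\int|z_1|^{p-2}(q\cdot z')^2d\nu=|q'|^2 .
\end{equation}
Define
\[
\rho_e(z)=\frac{c_*}p\big(a^p-|z_1|^p\big)1_\BB(z),\qquad A_ew(x)=\int\rho_e(z)w(x+\delta z)\,dz .
\]
The function $\rho_e$ is even, continuous and nonnegative, and
\begin{equation}\label{grad}
-\nabla\rho_e=c_*\big(\phi(z_1)e+a^{p-2}z'\big)1_\BB\in L^1 .
\end{equation}
Its integral is $-\int z_1\,e\cdot\nabla\rho_e=1$.

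The map $e\mapsto\rho_e$ is Lipschitz with values in $W^{1,1}(\R^N)$. Indeed $a^2=1-|z|^2+z_1^2$. So when $e$ moves on a great circle, the derivative of \eqref{grad} is bounded by $C(|z_1|^{p-2}+a^{p-3})$, and $\int_\BB a^{p-3}dz=2\int a^{p-2}dz'<\infty$. For $N=1$, $\rho_e$ does not depend on $e$.

Fix $w\in L^p(\Omega)$. For $\xi=|\xi|e$, with $e$ arbitrary if $\xi=0$, put
\begin{gather*}
\psi_\xi(x,z)=Dw(x,z)-\xi\cdot z,\qquad E_\xi(x)=\int R(Dw(x,z),\xi\cdot z)\,d\nu,\\
\Lambda_\xi=\nabla A_ew-\xi=-\int\psi_\xi\nabla\rho_e\,dz .
\end{gather*}
By \eqref{grad}, $\int\phi(\xi\cdot z)\psi_\xi\,d\nu=\phi(\xi)\cdot\Lambda_\xi$. Hence $\int\Phi(Dw)d\nu=\Phi(\xi)+\phi(\xi)\cdot\Lambda_\xi+E_\xi$. Equivalently, for every $q\in\R^N$,
\begin{equation}\label{id}
\begin{split}
\int\Phi(Dw)\,d\nu-\Phi(q)&-\phi(q)\cdot(\nabla A_ew-q)\\
&=E_\xi-(\phi(q)-\phi(\xi))\cdot\Lambda_\xi+R(\xi,q).
\end{split}
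\end{equation}
From \eqref{alg} and \eqref{mom} we also get
\begin{equation}\label{shift}
E_\xi\le C\big(E_q+|V(q)-V(\xi)|^2\big).
\end{equation}

\begin{lemma}\label{young}
For $\lambda>0$, $\xi,q\in\R^N$ and $z\in\BB$,
\[
|\phi(q)-\phi(\xi)|\,|\psi_\xi(x,z)|\le\lambda\big(E_\xi(x)+E_\xi(x+\delta z)\big)+C_\lambda|V(q)-V(\xi)|^2 .
\]
\end{lemma}

\begin{proof}
The function $\Psi(s)=(|\xi|+s)^{p-2}s^2$ is increasing and doubling. For small $c$, the points $y\in\BB\cap(\BB+z)$ with $|y_1|\ge c$ and $|y_1-z_1|\ge c$ form a set of measure at least $c$. For these $y$ we write
\[
\psi_\xi(x,z)=\psi_\xi(x,y)-\psi_\xi(x+\delta z,y-z).
\]
By \eqref{alg}, $\Psi(|\psi_\xi(x,y)|)\asymp R(Dw(x,y),\xi\cdot y)$, and likewise for the second term. Averaging in $y$ gives
\[
\Psi(|\psi_\xi(x,z)|)\le C\big(E_\xi(x)+E_\xi(x+\delta z)\big).
\]
Let $d=|q-\xi|$ and $f(s)=\Psi(s)/s$. Then $|\phi(q)-\phi(\xi)|\le Cf(d)$, and $f(Ks)\ge K^{\min(1,p-1)}f(s)$ for $K\ge1$. Distinguishing $s\ge Kd$ from $s<Kd$, we obtain
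\[
f(d)s\le K^{-\min(1,p-1)}\Psi(s)+K\Psi(d).
\]
Take $s=|\psi_\xi(x,z)|$ and $K$ large.
\end{proof}

\subsection{The decomposition}

Let $g$ be bounded, and suppose that $u=Sg$ has a bounded gradient, continuous in $\Omega$. Put $\sigma=h\phi(\nabla u)$ and $W=V(\nabla u)$, and let $w$ minimize $\mathcal I_\delta$.

Take a grid of cubes $Q_j$ of side $L\delta$, $L\ge40$, with centers $y_j$. Write $i\sim j$ if $Q_i$ and $Q_j$ touch, and let $\Gamma_n$ be the closed $n\delta$-neighborhood of the union of the faces. Set $\xi_j=\nabla u(y_j)=|\xi_j|e_j$, and define on each $Q_j$
\begin{gather*}
\xi=\xi_j,\qquad E=E_{\xi_j},\qquad\Lambda=\Lambda_{\xi_j},\qquad\tau=\phi(\nabla u)-\phi(\xi_j),\\
\Xi=|W-W(y_j)|^2+\sum_{i\sim j}|W(y_i)-W(y_j)|^2 .
\end{gather*}
Denote by $\langle\cdot\rangle$ the average over all translations of the grid. The set $\Gamma_9$ occupies a fraction at most $C/L$ of each cube, so Fubini's theorem gives
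\begin{equation}\label{avg}
\Big\langle\int\Xi\Big\rangle\le C\omega(W,L\delta)^2,\qquad\Big\langle\int_{\Gamma_9}\Xi\Big\rangle\le\frac CL\,\omega(W,L\delta)^2 .
\end{equation}

Let $\theta_j$ be the mollification of $1_{Q_j}$ at radius $\delta$, and put $v=\sum_j\theta_jA_{e_j}w$. Then $|v-w|\le C\delta\int|Dw|d\nu$, so $\|v-w\|_1\le C\delta$. On $Q_j$,
\[
\nabla v=\xi+\Lambda+Z,\qquad Z=\nabla\sum_{i\sim j}\theta_i(A_{e_i}-A_{e_j})w ,
\]
and $Z=0$ outside $\Gamma_1$. We multiply \eqref{id}, with $q=\nabla u(x)$, by $h$ and integrate. Since $\int\sigma\cdot\nabla u=\int gu$, the result is
\begin{equation}\label{dec}
i_\delta-m(g)=\int h\big(E-\tau\cdot\Lambda+R(\xi,\nabla u)\big)-\int\sigma\cdot Z+\ell,
\end{equation}
where $\ell=\int\sigma\cdot\nabla v-\int gw$.

\begin{lemma}\label{crude}
Let $Y$ be measurable and let $Y^+$ be its $\delta$-neighborhood. For $\lambda>0$,
\[
\int_Y\big(h|\tau||\Lambda|+|\sigma||Z|\big)\le\lambda\int_{Y^+}E+C_\lambda\int_{Y^+}\Xi ,
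\]
where $C_\lambda$ is independent of $L$. The same bound, with $C_\lambda|Y|$ added, holds for $\int_Y|\nabla v|$.
\end{lemma}

\begin{proof}
Each $A_e$ preserves affine functions. Hence on $Q_j$
\[
|\Lambda|\le\int|\nabla\rho_{e_j}||\psi_{\xi_j}|\,dz,\qquad|Z|\le\sum_{i\sim j}\int K_{ij}(z)|\psi_{\xi_j}|\,dz,
\]
where $K_{ij}=|\nabla(\rho_{e_i}-\rho_{e_j})|+C|\rho_{e_i}-\rho_{e_j}|$ has integral at most $C|e_i-e_j|$. Moreover
\[
|\sigma||e_i-e_j|\le C\big(|\tau|+|\phi(\xi_i)-\phi(\xi_j)|\big).
\]
Apply Lemma \ref{young} with $q=\nabla u(x)$ and with $q=\xi_i$. By \eqref{shift}, $E_{\xi_j}\le C(E+\Xi)$ on $Q_j$ and its neighbors. Integration over $Y\cap Q_j$ and summation in $j$ give the first claim. For the second, choose $q$ with $|\phi(q)-\phi(\xi_j)|=1$ and recall that the $\xi_j$ are bounded.
\end{proof}

\section{Rate of convergence of the energies}\label{S3}

\begin{theorem}[Direct estimate]\label{direct}
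Let $h\in\mathcal H$ be H\"older continuous on $\overline\Omega$. Then
\[
|m_\delta(g)-m(g)|\le C\omega(h,\delta)^2,
\]
uniformly for $g$ in bounded subsets of $L^\infty(\Omega)$.
\end{theorem}

\begin{proof}
The gradient of $u=Sg$ is bounded. Let $\zeta$ be a cutoff that vanishes outside $\Omega\setminus\Sigma_\delta$, equals $1$ on $\Omega\setminus\Sigma_{2\delta}$ and satisfies $|\nabla\zeta|\le1/\delta$.

First we estimate $W$. For $|z|\le\delta$, test the equations of $u$ and $u(\cdot+z)$ with $\zeta\Delta_zu$. Since $|\Delta_zu|\le C\delta$, we get $\int\zeta\,\Delta_z\sigma\cdot\Delta_z\nabla u\le C\delta$. By \eqref{alg}, where $\zeta>0$,
\[
\Delta_z\sigma\cdot\Delta_z\nabla u\ge c|\Delta_zW|^2-C|\Delta_zh||\Delta_zW| .
\]
As $|\Sigma_{2\delta}|\le C\delta$, it follows that
\begin{equation}\label{regW}
\delta+\omega(W,\delta)^2\le C\omega(h,\delta)^2 .
\end{equation}

For the upper bound let $f_z=|\nabla u\cdot z|^p/|z|^p$. Jensen's inequality gives $|\Delta_zu|^p/|z|^p\le\int_0^1f_z(\cdot+tz)dt$. We use $u$ as a competitor and symmetrize in $z$:
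\begin{equation}\label{up}
m_\delta(g)-m(g)\le-\frac1{2p}\int k_\delta(|z|)\int_0^1\!\!\int\Delta_{tz}h\,\Delta_{tz}f_z\,dx\,dt\,dz .
\end{equation}
By \eqref{alg}, $|\Delta_{tz}f_z|\le C|\Delta_{tz}W|$. So \eqref{regW} bounds the right side by $C\omega(h,\delta)^2$.

For the lower bound take $L=40$ in \eqref{dec}. Since $\int\sigma\cdot\nabla(\zeta v)=\int g\zeta v$,
\[
\ell=\int\sigma\cdot\nabla((1-\zeta)v)-\int g(1-\zeta)v+\int g(v-w).
\]
The function $v$ vanishes outside $\Omega\cup\Sigma_\delta$. Integration along normals therefore gives $\int_{\Sigma_{2\delta}}|v|\le C\delta\int_{\Sigma_{2\delta}}|\nabla v|$, and so $|\ell|\le C\delta+C\int_{\Sigma_{2\delta}}|\nabla v|$. Lemma \ref{crude} now yields
\[
i_\delta-m(g)\ge\int hE-\lambda\int_{\R^N}E-C_\lambda\Big(\delta+\int\Xi\Big).
\]
By \eqref{out} and \eqref{shift}, used to compare $E$ with $E_0$, we have $\int_{\R^N}E\le C\int hE+C\delta$. Choose $\lambda$ small and apply \eqref{avg}, \eqref{regW} and \eqref{mix}.
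\end{proof}

Even for smooth coefficients the order $\delta$ cannot be improved.

\begin{proposition}\label{sat}
If $h\in\mathcal H$ is Lipschitz in $\Omega\cap\Sigma_r$ for some $r>0$, there is $g\in L^\infty(\Omega)$ with $m_\delta(g)-m(g)\le-c\delta$.
\end{proposition}

\begin{proof}
Decrease $r$ so that $d=\dist(\cdot,\partial\Omega)$ is smooth in $\Omega\cap\Sigma_r$. Let $\chi\ge0$ be smooth, equal to $1$ near $0$ and to $0$ beyond $r/2$. Put $u=\int_0^d\chi^{p'}$ in $\Omega$. Then $\sigma=h\chi(d)^p\nabla d$ is Lipschitz in $\Omega$, so $u=Sg$ with $g$ bounded.

In \eqref{up}, the pairs $x,x+tz$ that both lie in $\Omega$ contribute $O(\delta^2)$. If exactly one of the points lies in $\Omega$, the integrand is the value of $hf_z\ge0$ at that point. Consider $t\ge1/2$, $|z|\ge c\delta$, $z\cdot\nabla d(x)\le-|z|/2$ and $x\in\Omega$ with $d(x)\le c\delta/8$. Then $x+tz\notin\Omega$ and $hf_z(x)\ge 2^{-p}h_{\min}$. These pairs contribute at least a positive multiple of $\delta$ to the integral.
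\end{proof}

\section{The inverse theorem}\label{S4}

\subsection{The gain on one cube}

The term $\tau\cdot\Lambda$ in \eqref{dec} has the same size as the positive terms, so it must be estimated with the exact constant. Fix $e$ and let
\[
n(t)=\frac{t_1^2}{p-1}+|t'|^2 .
\]
This is the Hessian form at $e$ of the conjugate function $\Phi^*=|\cdot|^{p'}/p'$.

\begin{lemma}\label{flux}
For every bounded, compactly supported vector field $t$ there is a function $\Theta(x,z)$ such that
\begin{align}
\int t\cdot\Lambda_e\,dx&=\iint|z_1|^{p-2}\,\Theta\,\psi_e\,d\nu\,dx,\label{rep}\\
\frac1{p-1}\iint|z_1|^{p-2}\Theta^2d\nu\,dx&\le\int n(t)\,dx-c\,\omega(t,\delta)^2 .\label{gain}
\end{align}
For each $z$, $\Theta(\cdot,z)$ is the convolution of $t$ with a vector measure of mass at most $C$, carried by $\{|x|\le3\delta\}$. The constants depend only on $N$ and $p$.
\end{lemma}

\begin{proof}
Let $f(x)=w(x)-e\cdot x$, so that $\delta\psi_e=f(x+\delta z)-f(x)$ and $\Lambda_e=\nabla A_ef$. Define
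\[
\Theta_0[t](x,z)=z_1t_1(x)+\frac{p-1}{2a}\int_{-a}^az'\cdot t\big(x+\delta(z_1-s)e\big)\,ds .
\]
We claim that $\Theta_0[t]$ satisfies \eqref{rep}. By \eqref{grad}, the first summand reproduces the term containing $t_1$. In the remaining terms on both sides, $f(x)$ drops out by oddness in $z'$. Replace $x+\delta(z_1-s)e$ by $x$ and use $(p-1)\int_{-a}^a|z_1|^{p-2}dz_1=2a^{p-1}$. The second summand then contributes
\[
\frac{c_*}\delta\int\!\!\int_{|z'|<1}\int_{-a}^aa^{p-2}\,z'\cdot t(x)\,f\big(x+\delta(se+z')\big)\,ds\,dz'dx ,
\]
which is $\int t'\cdot\Lambda_e$. This proves the claim.

For fixed $x$, the two summands are orthogonal in $L^2(|z_1|^{p-2}d\nu)$, by parity in $z'$. Jensen's inequality in $s$ and \eqref{mom} give
\begin{equation}\label{nogain}
\frac1{p-1}\iint|z_1|^{p-2}\Theta_0[t]^2\,d\nu\,dx\le\int n(t).
\end{equation}

To improve on this we add a flux of a third parity. Let $\eta$ be the uniform probability density on $\{z\in\BB:|z_1|>1/2\}$, and let $Tf(x)=\int\eta(z)f(x+\delta z)dz$. Put
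\[
r=\delta\dv A_et=-\int\nabla\rho_e(z)\cdot\Delta_{\delta z}t\,dz ,
\]
so that $\|r\|_2\le C\omega(t,\delta)$. The operators $T$ and $A_e$ are symmetric and commute. Therefore
\[
\int(t-Tt)\cdot\Lambda_e=\int(\dv A_et)(Tf-f)=\iint r(x)\eta(z)\psi_e\,dz\,dx .
\]
It follows that \eqref{rep} holds, for every $\lambda\in(0,1)$, with
\[
\Theta=\Theta_0[t-\lambda(t-Tt)]+\lambda\,\frac{r(x)\eta(z)}{c_*|z_1|^{p-2}} .
\]
The last term is even in $z_1$ and in $z'$, so it is orthogonal to both summands of $\Theta_0$. We apply \eqref{nogain} and expand the quadratic form $n$. The left side of \eqref{gain} is then at most
\[
\int n(t)-\lambda\int\eta(z)\int n(\Delta_{\delta z}t)\,dx\,dz+C\lambda^2\omega(t,\delta)^2 .
\]
Since $\int\eta(z)(1-\cos\xi\cdot z)dz\ge c\min\{1,|\xi|^2\}$, \eqref{four} shows that the double integral is at least $c\,\omega(t,\delta)^2$. A small fixed $\lambda$ gives \eqref{gain}. The statement about convolutions follows from the formulas.
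\end{proof}

\begin{lemma}\label{cube}
For each $\kappa\in(0,1/8]$ there is $\varepsilon>0$ with the following property. Suppose that $Q=Q_j\subset\Omega$, that $\xi_j\ne0$, and that on $Q$
\[
|h-h(y_j)|\le\varepsilon h(y_j),\qquad|\nabla u-\xi_j|\le\varepsilon|\xi_j| .
\]
Then, for every vector $y$ with $|y|\le\delta$,
\begin{align*}
\int_Qh\big(E&+R(\xi,\nabla u)\big)-\int_{Q\setminus\Gamma_5}h\,\tau\cdot\Lambda\\
&\ge c\int_{Q\cap\Gamma_6}E+c\int_{Q\setminus\Gamma_6}|\Delta_yW|^2-C\kappa\int_Q\Xi-C\int_{Q\cap\Gamma_9}\Xi .
\end{align*}
The constants $c,C$ do not depend on $\kappa$ or $L$.
\end{lemma}

\begin{proof}
By homogeneity we may assume $\xi_j=e$. Put $t=h\tau/h(y_j)$ on $Q\setminus\Gamma_5$ and $t=0$ elsewhere. The function $\Theta$ of Lemma \ref{flux} satisfies $|\Theta|\le C\varepsilon$ and vanishes unless $x\in Q\setminus\Gamma_2$. We split the integral in \eqref{rep} at $|z_1|=s_0$.

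Lemma \ref{young}, with $|\phi(q)-e|=|\Theta|$, gives $|\Theta\psi_e|\le E(x)+E(x+\delta z)+C\Theta^2$ for $x\in Q\setminus\Gamma_2$. So the region $|z_1|<s_0$ contributes at most $Cs_0^{p-1}(\int_QE+\int|t|^2)$. Fix $s_0$ such that $Cs_0^{p-1}\le\kappa$.

Now let $|z_1|\ge s_0$ and $\vartheta\in[1/4,1]$. We use Fenchel's inequality and expand the scalar function $\Phi^*$ at $\phi(z_1)$, where its second derivative is $|z_1|^{2-p}/(p-1)$. If $\varepsilon$ is small in terms of $s_0$ and $\kappa$, then for all $s\in\R$
\[
|z_1|^{p-2}\Theta s\le\vartheta R(z_1+s,z_1)+\frac{1+\kappa}{2\vartheta(p-1)}|z_1|^{p-2}\Theta^2 .
\]
Take $s=\psi_e$, with $\vartheta=1/4$ on $\Gamma_6$ and $\vartheta=1-2\kappa$ elsewhere. We have $\int_{\Gamma_6}\Theta^2dx\le C\int_{\Gamma_9}|t|^2$ for each $z$. Together with \eqref{gain}, this gives
\begin{align*}
\int t\cdot\Lambda\le{}&(1-\kappa)\int_QE-\frac12\int_{Q\cap\Gamma_6}E+\frac12\int n(t)-c\,\omega(t,\delta)^2\\
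&+C\kappa\int|t|^2+C\int_{\Gamma_9}|t|^2 .
\end{align*}

We may assume $\varepsilon\le\kappa$, so that $h/h(y_j)\ge1-\kappa$. Next,
\[
R(e,\nabla u)=\Phi^*(e+\tau)-\Phi^*(e)-e\cdot\tau=\tfrac12n(\tau)+O(|\tau|^3),
\]
whence $hR(e,\nabla u)/h(y_j)\ge\frac12n(t)-C\kappa|\tau|^2$ on $Q$. On $Q\setminus\Gamma_5$ we have $|t-\tau|\le\kappa|\tau|$, and on $Q\setminus\Gamma_6$ we have $|\Delta_y\tau|\asymp|\Delta_yW|$. Hence
\[
\omega(t,\delta)^2\ge c\int_{Q\setminus\Gamma_6}|\Delta_yW|^2-C\kappa\int_Q|\tau|^2 .
\]
Since $|t|^2+|\tau|^2\le C\Xi$ on $Q$, these inequalities prove the lemma.
\end{proof}

\subsection{States that detect the coefficient}

We need states that vanish near the boundary and to which Lemma \ref{cube} applies on all cubes that matter.

\begin{lemma}\label{test}
Let $h$ be H\"older continuous in an open set $U\subset\Omega$, let $x_0\in U$ and let $|e|=1$. There is $g\in L^\infty(\Omega)$ such that $u=Sg\in C^1_c(U)$, the vector $\nabla u(x_0)$ is nonzero with direction as close to $e$ as desired, and for some $\mu>0$
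\begin{equation}\label{T}
|\nabla u(x)-\nabla u(y)|\le C|x-y|+C|x-y|^\mu|\nabla u(y)|\quad\text{for all }x,y .
\end{equation}
\end{lemma}

\begin{proof}
Put $h_r(y)=h(x_0+r(y+e/2))$, and let $P_r\in W^{1,p}_0(\BB)$ solve $-\dv(h_r\phi(\nabla P_r))=1$. These functions are bounded in $C^{1,\mu}(\overline\BB)$. By compactness and uniqueness, they converge in $C^1$ as $r\to0$ to $P_0=c_0(1-|y|^{p'})$, with $c_0>0$. The gradient of $P_0$ at $-e/2$ has direction $e$.

Fix $0<t_1<P_0(-e/2)<t_2<c_0$. For small $r$ we have $t_1<P_r(-e/2)<t_2$, and $|\nabla P_r|\ge c$ on the compact set $\{t_1\le P_r\le t_2\}\subset\BB$. Let $f(t)=((t-t_1)(t_2-t))_+^{\,p}$ and $F(t)=\int_0^tf^{1/(p-1)}$. Then $F(P_r)\in C^1_c(\BB)$ and
\[
-\dv\big(h_r\phi(\nabla F(P_r))\big)=f(P_r)-f'(P_r)h_r|\nabla P_r|^p\in L^\infty .
\]
Let $u$ be $F(P_r)$ in the original variables. Estimate \eqref{T} holds because $F'(P_r)$ is Lipschitz, $\nabla P_r$ is H\"older continuous, and $F'(P_r)\le C|\nabla F(P_r)|$.
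\end{proof}

\begin{proposition}\label{gap}
Let $g$ and $u$ be as in Lemma \ref{test}. There are $c,C>0$ such that, for every $L\ge40$ and all $\delta$ below some $\delta_L>0$,
\[
m_\delta(g)-m(g)\ge c\,\omega(W,\delta)^2-\frac CL\,\omega(W,L\delta)^2-C\delta .
\]
\end{proposition}

\begin{proof}
Since $\sigma$ has compact support in $\Omega$, the equation $-\dv\sigma=g$ holds in $\R^N$. Thus $\ell=\int g(v-w)=O(\delta)$ in \eqref{dec}.

Let $\mathcal N$ be the union of the cubes with $|\xi_j|^p<\delta$, and take $\kappa=1/L$. We have $L\delta=o(\delta^{1/p})$ for fixed $L$. So for $\delta<\delta_L$, \eqref{T} shows that every cube outside $\mathcal N$ lies in $\supp u$ and satisfies the hypotheses of Lemma \ref{cube}. It also shows that $|W|^2\le C\delta$ on the cubes of $\mathcal N$ and their neighbors. Moreover $\tau$, $\sigma$ and $\Xi$ vanish outside a fixed compact set $K\subset\Omega$. In particular $\int_{\mathcal N}\Xi\le C\delta$.

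Apply Lemma \ref{cube} to the cubes outside $\mathcal N$. Apply Lemma \ref{crude} to $Y=K\cap(\Gamma_5\cup\mathcal N)$, for which $Y^+\subset\Omega\cap(\Gamma_6\cup\mathcal N)$. For a small $\lambda$, independent of $L$, the term $\lambda\int_{Y^+}E$ is absorbed by $\int_{\mathcal N}hE$ and the terms $c\int_{Q\cap\Gamma_6}E$. For $|y|\le\delta$, \eqref{dec} becomes
\[
i_\delta-m(g)\ge c\int_{\R^N\setminus(\Gamma_6\cup\mathcal N)}|\Delta_yW|^2-\frac CL\int\Xi-C\int_{\Gamma_9}\Xi-C\delta .
\]
We have $|\Delta_yW(x)|^2\le C(\Xi(x)+\Xi(x+y))$, so the integral of $|\Delta_yW|^2$ over $\Gamma_6\cup\mathcal N$ is at most $C\int_{\Gamma_7}\Xi+C\delta$. The first integral may thus be taken over $\R^N$. Average over the grids with \eqref{avg}, take the supremum in $y$, and use \eqref{mix}.
\end{proof}

One state does not determine the regularity of $h$: if $h$ is independent of $x_1$, then $x_1$ solves the homogeneous equation. We use $N$ states and a commutator argument of the type in \cite{DL}.

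\begin{lemma}\label{frame}
Let $u_j=Sg_j$, $1\le j\le N$, have compact support in $\Omega$, with $g_j$ bounded. Assume that $p=2$ or that all $\nabla u_j$ are bounded. Let $\mathbf W$ be the matrix with columns $V(\nabla u_j)$, and let $\theta$ be smooth and compactly supported in the set of invertible matrices. Then
\[
\omega(\theta(\mathbf W)h,\delta)\le C\big(\omega(\mathbf W,\delta)+\delta\big).
\]
\end{lemma}

\begin{proof}
Fix a coordinate vector $e$. Each $\phi(\nabla u_j)$ is a positive multiple of the $j$th column of $\mathbf W$, and depends smoothly on it away from zero. By Cramer's rule,
\[
\theta(\mathbf W)h\,e=\sum_ja_j\sigma_j,\qquad\sigma_j=h\phi(\nabla u_j),
\]
where each $a_j$ is a smooth, compactly supported function of $\mathbf W$. We have
\[
|a_j(x)-a_j(y)||\sigma_j(x)|\le C|\mathbf W(x)-\mathbf W(y)| .
\]
This is clear where $\mathbf W(x)$ is bounded. If $p=2$ and $|\mathbf W(x)|$ is large, the left side vanishes unless $|\mathbf W(y)|\le|\mathbf W(x)|/2$, and the inequality follows again.

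Let $a_j^\delta$ be the mollification of $a_j$ at radius $\delta$. Then
\[
\|(a_j-a_j^\delta)\sigma_j\|_2+\delta\|\sigma_j\cdot\nabla a_j^\delta\|_2\le C\omega(\mathbf W,\delta).
\]
Since $-\dv\sigma_j=g_j$ in $\R^N$, for $\varphi\in C_c^\infty(\R^N)$ we have
\[
\int\theta(\mathbf W)h\,\partial_e\varphi=\sum_j\int\Big((a_j-a_j^\delta)\sigma_j\cdot\nabla\varphi+g_ja_j^\delta\varphi-\varphi\,\sigma_j\cdot\nabla a_j^\delta\Big).
\]
The right side is at most $C(\omega(\mathbf W,\delta)+\delta)(\|\nabla\varphi\|_2+\delta^{-1}\|\varphi\|_2)$. By duality and summation over $e$,
\[
\int\frac{|\xi|^2}{|\xi|^2+\delta^{-2}}\big|\widehat{\theta(\mathbf W)h}\big|^2d\xi\le C\big(\omega(\mathbf W,\delta)+\delta\big)^2 .
\]
Now use \eqref{four}.
\end{proof}

\begin{theorem}[Inverse estimate]\label{inverse}
Let $1<p<\infty$ and $0<\alpha<1/2$. Let $h\in\mathcal H$ be H\"older continuous, with any exponent, in an open set $U\subset\Omega$. Suppose that for every $g\in L^\infty(\Omega)$
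\[
m_\delta(g)-m(g)\le C_g\delta^{2\alpha}\quad\text{for small }\delta .
\]
This holds, in particular, if $\|S_\delta g-Sg\|_1=O(\delta^{2\alpha})$ for every such $g$. Then $\chi h\in B^\alpha_{2,\infty}$ for every $\chi\in C_c^\infty(U)$.
\end{theorem}

\begin{proof}
Take a state from Lemma \ref{test} and put $F(\delta)=\delta^{-2\alpha}\omega(W,\delta)^2$. Proposition \ref{gap} gives
\[
F(\delta)\le C+CL^{2\alpha-1}F(L\delta)\quad\text{for }\delta<\delta_L .
\]
Fix $L$ with $CL^{2\alpha-1}\le1/2$. Since $F$ is bounded on $[\delta_L,L\delta_L]$, iteration shows that it is bounded near zero. Thus $W\in B^\alpha_{2,\infty}$.

Given $x_0\in U$, choose $N$ such states with independent gradients at $x_0$, and take $\theta=1$ near $\mathbf W(x_0)$. By Lemma \ref{frame}, $\theta(\mathbf W)h\in B^\alpha_{2,\infty}$, and this function equals $h$ near $x_0$. A finite partition of unity on $\supp\chi$ completes the proof.
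\end{proof}

\begin{corollary}\label{iff}
Let $h\in\mathcal H$ be H\"older continuous on $\overline\Omega$ and Lipschitz near $\partial\Omega$, and let $0<\alpha<1/2$. Then $m_\delta(g)-m(g)=O(\delta^{2\alpha})$ for every $g\in L^\infty(\Omega)$ if and only if $h\in B^\alpha_{2,\infty}$.
\end{corollary}

\begin{proof}
If $\chi\in C_c^\infty(\Omega)$ equals $1$ outside a thin boundary strip, then $\omega((1-\chi)h,\delta)^2\le C\delta$. Apply Theorems \ref{direct} and \ref{inverse}.
\end{proof}

\begin{remark}\label{ex}
In $\Omega$, let $h=\bar h+\sum_na_n\cos(M_nx_1)$, where $h_{\min}<\bar h<h_{\max}$, $a_n>0$ and $\sum a_n$ is small. Assume that $M_{n+1}/M_n$ is an even integer and that $\sum_{l<n}a_lM_l=o(a_nM_n)$. Translation by $\pi/M_n$ along the first axis changes the series by $-2a_n\cos(M_nx_1)+o(a_n)$. Hence, if $\chi$ is bounded and equals $1$ on a subset of $\Omega$ of positive measure, the Riemann--Lebesgue lemma gives
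\begin{equation}\label{lac}
\omega(\chi h,\pi/M_n)\ge c\,a_n\quad\text{for large }n .
\end{equation}
For $M_n=2^{n^2}$ and $a_n=cM_n^{-\alpha}$ with $\alpha<1/2$, we have $h\in C^{\alpha}(\overline\Omega)$. The energies then converge at the rate $\delta^{2\alpha}$, for every $p$ and every bounded source. By Theorem \ref{inverse}, no larger exponent is valid for all bounded sources, either for the energies or for the states in $L^1$.
\end{remark}

\subsection{Case $p=2$}

Now $\rho_e=\frac{c_*}2(1-|z|^2)_+$ does not depend on $e$, and we write $A=A_e$. We no longer need a grid or any continuity of $h$.

\begin{lemma}\label{lin}
Let $p=2$, $h\in\mathcal H$ and $g\in L^2(\Omega)$. If $u=Sg$ has compact support in $\Omega$, then
\[
\omega(\nabla u,\delta)^2\le C\big(m_\delta(g)-m(g)\big)+C\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $w$ minimize $\mathcal I_\delta$. Put $\psi(x,z)=Dw(x,z)-\nabla u(x)\cdot z$ and $E=\frac12\int\psi^2d\nu$. Identity \eqref{id} with $\xi=q=\nabla u(x)$ gives
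\[
i_\delta-m(g)=\int hE+\int g(Aw-w).
\]
Since $|Aw-w|=\delta|\int\rho_e\psi\,dz|\le C\delta E^{1/2}$, the right side is at least $c\int_\Omega E-C\delta^2$.

For $z\in\BB$, the function $y\mapsto\psi(x,y)-\psi(x+\delta z,y-z)$ is affine on $\BB\cap(\BB+z)$, with gradient $\Delta_{\delta z}\nabla u(x)$. That set contains a ball of radius $1/2$. Hence
\[
|\Delta_{\delta z}\nabla u(x)|^2\le C\big(E(x)+E(x+\delta z)\big).
\]
For small $\delta$, the left side vanishes unless both points are in $\Omega$. Integrate and use \eqref{mix}.
\end{proof}

Multiplication by a cutoff need not preserve boundedness of the source when $h$ is rough. We produce compactly supported states by a dead core argument, in the spirit of \cite{DV}.

\begin{lemma}\label{dense}
Let $p=2$ and $h\in\mathcal H$. The states $Sg$ with $g\in L^\infty(\Omega)$ and compact support in $\Omega$ are dense in $H^1_0(\Omega)$.
\end{lemma}

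\begin{proof}
Given $\varphi\in C_c^\infty(\Omega)$ and $n\ge1$, let $u_n$ minimize $\frac12b_h(u,u)+n\|u-\varphi\|_1$ in $H^1_0(\Omega)$. Comparison with $\varphi$ gives $b_h(u_n,u_n)\le b_h(\varphi,\varphi)$ and $\|u_n-\varphi\|_1\le C/n$. Thus $u_n\to\varphi$ strongly in $H^1_0$. The optimality condition says that $u_n=Sg_n$ with $|g_n|\le n$, and that $g_nu_n=-n|u_n|$ outside $\supp\varphi$.

Fix $d>0$ with $2d<\dist(\supp\varphi,\partial\Omega)$. Let
\[
U_l=\{x:\dist(x,\supp\varphi)>d(2-2^{-l})\},\qquad Y_l=\int_{U_l}u_n^2 .
\]
Take cutoffs $\zeta_l$ that vanish outside $U_l$, equal $1$ on $U_{l+1}$ and satisfy $|\nabla\zeta_l|\le C2^l$. Testing with $f=\zeta_l^2u_n$ gives $\|\nabla f\|_2^2+\|f\|_1\le C4^lY_l$, with $C$ independent of $n$. Nash's inequality $\|f\|_2^{2+4/N}\le C\|\nabla f\|_2^2\|f\|_1^{4/N}$ yields
\[
Y_{l+1}\le C(4^lY_l)^{1+2/(N+2)} .
\]
For large $n$, $Y_0$ is so small that this recursion forces $Y_l\to0$. Then $u_n$ vanishes at distance greater than $2d$ from $\supp\varphi$.
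\end{proof}

\begin{theorem}\label{meas}
Let $p=2$, $h\in\mathcal H$ and $\varepsilon>0$. There are $g_1,\dots,g_N\in L^\infty(\Omega)$ and a measurable $\chi:\Omega\to[0,1]$, equal to $1$ outside a set of measure less than $\varepsilon$, such that for all small $\delta$
\[
\sum_{j=1}^N\|S_\delta g_j-Sg_j\|_1\ge c\,\omega(\chi h,\delta)^2-C\delta^2 .
\]
\end{theorem}

\begin{proof}
Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on an open set whose complement in $\Omega$ has measure less than $\varepsilon/2$. Use Lemma \ref{dense} to approximate the functions $x_j\zeta$ in $H^1_0$. We obtain states with $|\mathbf W-I|\le1/2$ outside a set of measure less than $\varepsilon$. Choose $0\le\theta\le1$ as in Lemma \ref{frame}, equal to $1$ on this ball of matrices, and put $\chi=\theta(\mathbf W)$. Apply Lemmas \ref{frame} and \ref{lin} and identity \eqref{comp}.
\end{proof}

\begin{theorem}\label{exact}
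Let $p=2$, and let $h\in\mathcal H$ be H\"older continuous on $\overline\Omega$ and Lipschitz near $\partial\Omega$. For all small $\delta$,
\[
c\,\omega(h,\delta)^2\le\sup_{\|g\|_\infty\le1}\|S_\delta g-Sg\|_1\le C\omega(h,\delta)^2 .
\]
The lower bound already holds for the maximum over finitely many fixed sources.
\end{theorem}

\begin{proof}
The form $\int f(S-S_\delta)g$ is symmetric, and its value at $f=g$ is $2(m_\delta(g)-m(g))$. Polarization and Theorem \ref{direct} give the upper bound.

Take $\chi$ as in the proof of Corollary \ref{iff}. Repeat the covering argument of Theorem \ref{inverse}, with Lemma \ref{lin} in place of Proposition \ref{gap}. This gives finitely many bounded sources with
\[
\omega(h,\delta)^2\le C\delta+2\omega(\chi h,\delta)^2\le C\delta+C\sum_j\|S_\delta g_j-Sg_j\|_1 .
\]
The source of Proposition \ref{sat} has error at least $c\delta$. Adding it to the list removes the term $C\delta$.
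\end{proof}

\section{Lower bounds for the optimal control problem}\label{S5}

It remains to show that these errors occur at optimal pairs. When $(\mathcal P^\delta)$ and $(\mathcal P^{loc})$ have unique solutions $(g_\delta,u_\delta)$ and $(g,u)$, we write
\[
\mathcal E_\delta(G)=\|g_\delta-g\|_2+\|u_\delta-u\|_2 .
\]

\begin{theorem}\label{control}
Let $p=2$, $h\in\mathcal H$, $\beta>0$ and $\gamma\ge0$. For every $f\in L^\infty(\Omega)$ there is a positive integrand $G$, smooth, convex and uniformly Lipschitz in its second variable, such that both problems have unique solutions and
\[
\mathcal E_\delta(G)\ge c\,\|S_\delta f-Sf\|_2 .
\]
Hence, under their respective hypotheses, the lower bounds of Theorems \ref{meas} and \ref{exact} hold for $\sum_j\mathcal E_\delta(G_j)$, with finitely many integrands $G_j$ independent of $\delta$.
\end{theorem}

\begin{proof}
The operators $S$ and $S_\delta$ are symmetric, nonnegative and uniformly bounded on $L^2(\Omega)$. Define $g$ by $2\beta g+2\gamma Sg=Sf$, put $u=Sg$, and let
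\[
G(x,t)=2\log\big(1+\exp(-f(x)(t-u(x)))\big).
\]
Both $\partial_tG$ and $\partial_t^2G\ge0$ are bounded, and $\partial_tG(x,u(x))=-f(x)$.

We have $B_h(S_\delta\tilde g,S_\delta\tilde g)=\int\tilde gS_\delta\tilde g$ for every control $\tilde g$, and likewise in the local case. So both reduced costs are continuous, strictly convex and coercive. By construction $(g,u)$ satisfies the local optimality condition. The nonlocal condition reads
\[
2\beta g_\delta+2\gamma u_\delta=S_\delta f_\delta,\qquad f_\delta=-\partial_tG(\cdot,u_\delta).
\]
Subtracting the two conditions gives
\[
S_\delta f-Sf=2\beta(g_\delta-g)+2\gamma(u_\delta-u)+S_\delta(f-f_\delta).
\]
Since $|f-f_\delta|\le C|u_\delta-u|$, the estimate follows.
\end{proof}

\begin{corollary}
Let $p=2$, $\beta>0$, $\gamma\ge0$, and let $\varrho(\delta)>0$ tend to zero with $\delta$. There are $h\in\mathcal H$, continuous on $\overline\Omega$, and an integrand $G$ as in Theorem \ref{control} such that
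\[
\limsup_{\delta\to0}\frac{\mathcal E_\delta(G)}{\varrho(\delta)}=\infty .
\]
In particular, no rate can be added to \cite[Theorem 6]{M} under its hypotheses.
\end{corollary}

\begin{proof}
In Remark \ref{ex} take $a_n=c2^{-n}$, and let $M_n$ grow so fast that $\varrho(\pi/M_n)+M_n^{-2}=o(a_n^2)$. By \eqref{lac} and Theorems \ref{meas} and \ref{control}, we have $\sum_{j=1}^N\mathcal E_{\pi/M_n}(G_j)\ge c\,a_n^2$ for large $n$. One of the $G_j$ therefore has the required property.
\end{proof}

\end{document}
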